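# The Exact Price of Unexplained Variance in High-Dimensional Smoothed Entropy Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of $h(X+Z)$ from $n$ samples of $X$, where $Z\sim\mathcal N(0,\sigma^2I_D)$ and $X$ is a $K$-sub-Gaussian vector whose top $d$ principal components leave variance at most $L$ unexplained. Greenewald, Kingsbury and Yu analyzed an estimator based on principal component analysis (PCA). Their bound needs an eigenvalue gap and contains a persistent error of order at least $\sqrt{DL}/\sigma$. We show that the persistent error of that estimator is at most $L/\sigma^2$, with no gap and no dependence on $D$, and that this constant is sharp. We then find the smallest error that any estimator can achieve. For fixed $d,L$ and $K\ge2\sigma$, as $n,D\to\infty$, the minimax risk converges to $L/(4\sigma^2)$ when $n\ll D$, and to $\frac L4(\sigma^{-2}-K^{-2})$ throughout the range $D\ll n=e^{o(D)}$. We also give the exact limit when $n$ is exponential in $D$. For $K<2\sigma$ we determine both subexponential limits, the second in variational form. The optimal estimator adds to the plug-in estimator a correction computed from the norms of the samples.

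## I. Introduction

The smoothed entropy of a random vector $X\in\mathbb R^D$ is
$$h(X+Z),\qquad Z\sim\mathcal N_\sigma:=\mathcal N(0,\sigma^2I_D)\ \text{ independent of }X.$$
Estimating it from samples of $X$ is the basic step in measuring mutual information across noisy channels, including the layers of noisy neural networks [1]. Goldfeld, Greenewald, Niles-Weed and Polyanskiy [2] proved that the plug-in estimator has risk $O(c^D)n^{-1/2}$, and that exponentially many samples are needed in general. Block, Jia, Polyanskiy and Rakhlin [3] refined the rates for the smoothed empirical measure in fixed dimension.

To avoid the factor $c^D$ for approximately low-dimensional data, Greenewald, Kingsbury and Yu [4] apply the plug-in estimator after a $d$-dimensional PCA. Let $X$ be centered and $K$-sub-Gaussian with $\mathbb E\|X\|^2\le M$. Let its covariance eigenvalues satisfy $\sum_{i>d}\lambda_i\le L$ and $\delta_d=\frac12(\lambda_d-\lambda_{d+1})>0$. Their Theorem 1 bounds the risk, in nats, by
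$$\frac{3\sqrt{D\sigma^2+M}+4\sqrt M}{\sigma^2}\Big(\sqrt L+\frac{2M^{3/2}}{\delta_d\sqrt n}\Big)+\frac{O_{\sigma,K}(c^d)}{\sqrt n}.\tag{1}$$
We know of no later improvement of (1), and of no lower bound in terms of $L$.

The term containing $\sqrt L$ does not decrease with $n$, and it grows with $D$. This paper separates the parts of that term due to the analysis, to the estimator, and to the problem itself. A sharp analysis reduces it to $L/\sigma^2$. A better estimator reduces it further, and we prove matching lower bounds. For fixed $d,L$ and $K\ge2\sigma$, the minimax risk has the following limits as $n,D\to\infty$.

| Sample size | Limit of the minimax risk |
|---|---|
| $n=o(D)$ | $\dfrac{L}{4\sigma^2}$ |
| $n/D\to\infty$ and $\log n=o(D)$ | $\dfrac L4\Big(\dfrac1{\sigma^2}-\dfrac1{K^2}\Big)$ |
| $2\log n/D\to\alpha>0$ | $\dfrac{L}{4\sigma^2}\displaystyle\sup_{0<\rho\le K^2/\sigma^2}\frac{[\log(1+\rho)-\max\{\alpha,\rho\sigma^2/K^2\}]_+}{\rho}$ |

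The risk therefore drops once, at $n\asymp D$, and then stays constant until $n$ is exponential in $D$.

Several ingredients come from earlier work. Channel codebooks were used for lower bounds on this problem in [2]. Poissonization with moment matching is the method of Valiant and Valiant [5] and Wu and Yang [6] for discrete entropy. The term $K^{-2}$ comes from combining the Bhattacharyya bound on mixture entropy of Kolchinsky and Tracey [7] with the standard sub-Gaussian information inequality (see, e.g., [8]). Gap-free bounds on PCA reconstruction error appear in [9], [10]. They assume sub-Gaussianity relative to the covariance, which the class of [4] does not provide.

## II. Smoothed Entropy Estimation via a Norm Correction

Logarithms are natural, $[t]_+=\max\{t,0\}$, and $\kappa=K/\sigma$. Let $X_1,X_2,\dots$ be i.i.d. copies of $X\sim P$, and let $P_n$ be the empirical law of the first $n$. Write $\Sigma=\mathbb E[XX^T]$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$, and $\Sigma_n=\frac1n\sum_{i\le n}X_iX_i^T$.

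**Definition 1.** A centered vector $X$ is *$K$-sub-Gaussian* if $\mathbb Ee^{\langle u,X\rangle}\le e^{K^2\|u\|^2/2}$ for all $u$.

The plug-in estimator is $\hat h_\sigma=h(P_n*\mathcal N_\sigma)$. The estimator $\hat h_{PCA}$ of [4] uses $2n$ samples. It projects $X_{n+1},\dots,X_{2n}$ onto the top $d$ eigenvectors of $\Sigma_n$, applies the $d$-dimensional plug-in estimator, and adds $\frac{D-d}2\log(2\pi e\sigma^2)$.

Since $h(X+Z)=h(Z)+\mathsf I(X;X+Z)$, the task is to estimate a mutual information. The plug-in estimator credits each sample with at most $\log n$ nats. A sub-Gaussian input, however, cannot have large energy without conveying a proportional amount of information. The constant of proportionality is
$$\gamma=\gamma(\kappa):=\inf\frac{2\sigma^2\,\mathsf I(X;X+Z)}{\mathbb E\|X\|^2},$$
where the infimum is over nonzero centered $K$-sub-Gaussian vectors of every finite dimension.

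**Proposition 1.** We have $\gamma=\kappa^{-2}$ if and only if $\kappa\ge2$. For every $\kappa>0$,
$$\frac{1-e^{-\kappa^2}}{\kappa^2}\le\gamma\le\frac{\min\{1,\log(1+\kappa^2)\}}{\kappa^2}.$$

A sample of large norm thus certifies information that the plug-in estimator has missed. Our estimator restores this information and then centers the error that remains:
$$\hat h_\star=\hat h_\sigma+\frac1n\sum_{i=1}^n\Big[\frac{\gamma\|X_i\|^2}{2\sigma^2}-\log n\Big]_++\frac L{4\sigma^2}\,\Psi\Big(\frac{2\log n}D,\frac L{D\sigma^2}\Big),$$
where
$$\Psi(\alpha,\ell)=\sup_{0<\rho\le\kappa^2}\frac{[\log(1+\rho)-\max\{\alpha,\gamma\rho\}]_+}{\max\{\rho,\ell\}}.$$
The function $\Psi$ is nonincreasing in both arguments, with $\Psi(0,0)=1-\gamma$ and $\Psi(\infty,\ell)=0$. The estimator uses $K$ and $L$, but it needs neither $d$ nor a projection.

## III. Exact Risk for Low-Intrinsic Dimension Distributions

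For $1\le d<D$ and $L>0$, let $\mathcal P$ be the class of centered $K$-sub-Gaussian laws on $\mathbb R^D$ with $\sum_{i>d}\lambda_i\le L$. This is the class of [4] without the conditions on $M$ and $\delta_d$. The minimax risk is
$$\mathcal R^\star=\inf_{\hat h}\sup_{P\in\mathcal P}\mathbb E\big|\hat h(X_1,\dots,X_n)-h(X+Z)\big|.$$
Let $e_n(d)$ be the largest absolute-error risk of the plug-in estimator over $K$-sub-Gaussian laws on $\mathbb R^d$. Theorem 3 of [2] gives $e_n(d)=O_{\sigma,K}(c^d)n^{-1/2}$, with $c$ independent of $n$ and $d$. This is the last term of (1).

**Theorem 1.** For every $P\in\mathcal P$ and $n\ge2$,
$$\mathbb E\big|\hat h_{PCA}-h(X+Z)\big|\le\frac L{\sigma^2}+\frac{2\kappa^2d^{3/2}}{\sqrt n}+e_n(d),\tag{2}$$
$$\mathbb E\Big|\hat h_\sigma+\frac L{4\sigma^2}-h(X+Z)\Big|\le\frac L{4\sigma^2}+\frac{\log(en)}{2\sqrt n}+e_n(d).\tag{3}$$

The middle term of (2) is absorbed by $O_{\sigma,K}(c^d)n^{-1/2}$. One may always take $L\le M$, and then the persistent term of (1) is at least $\max\{7L/\sigma^2,\,3\sqrt{DL}/\sigma\}$. So (2) improves (1) for the same estimator under weaker hypotheses. Section IV-A shows that its leading constant cannot be lowered.

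Once $n$ is large compared with $D$, the norm correction does better than (3).

**Theorem 2.** Let $n\ge3$, $\bar L=L/\sigma^2$ and $\varepsilon_n=\sqrt{(d+\log\log n)/\log n}$. There are $c_0,C>0$, depending only on $\kappa$, such that if $\varepsilon_n\le c_0$, then every $P\in\mathcal P$ satisfies
$$\mathbb E\big|\hat h_\star-h(X+Z)\big|\le\frac{\bar L}4\,\Psi\Big(\frac{2\log n}D,\frac{\bar L}D\Big)+C(1+\bar L)\varepsilon_n+C\sqrt{\frac{(1+\bar L)D}n}.$$

The same proof applies if $\gamma$ is replaced, in both $\hat h_\star$ and $\Psi$, by the lower bound in Proposition 1. This gives an explicit estimator for $\kappa<2$ as well.

Our main result is that the leading terms of (3) and Theorem 2 are optimal.

**Theorem 3 (exact minimax risk).** Fix $K,\sigma>0$ and let $n,D\to\infty$. Let $d$ and $L$ vary so that $d=o(\log n)$, $\liminf L>0$, and
$$\frac{2\log n}D\to\alpha\in[0,\infty],\qquad\frac L{D\sigma^2}\to\ell\in[0,\infty).$$

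1. If $nL/D\to0$, then $\mathcal R^\star=\dfrac L{4\sigma^2}\,(1+o(1))$.
2. If $nL/D\to\infty$ and $\alpha=\ell=0$, then $\mathcal R^\star=\dfrac L{4\sigma^2}\,(1-\gamma+o(1))$.
3. If $nL/D\to\infty$ and $K\ge2\sigma$, then $\mathcal R^\star=\dfrac L{4\sigma^2}\,(\Psi(\alpha,\ell)+o(1))$.

Parts 1 and 2 hold for every $K$. For weak signals, Proposition 1 gives $1-\gamma=\kappa^2/2+O(\kappa^4)$. The risk in part 2 is then about $LK^2/(8\sigma^4)$, so its ratio to the persistent error $L/\sigma^2$ of PCA tends to zero with $\kappa$.

Theorem 1 is proved in Appendix A by a chain-rule bound on the entropy lost under projection, in place of the Wasserstein continuity used in [4]. Appendix B proves Proposition 1. Appendix C proves Theorem 2 by bounding the plug-in bias above and below in terms of the law of $\|X\|$. Appendix D proves Theorem 3.

## IV. Worst-Case Examples

### A. PCA can lose twice the unexplained variance

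Take $\sigma=1$ and fix $\epsilon>0$. Put $m=D-d$, $\mu=L/((1+2\epsilon)d)$ and $p=(1+\epsilon)d/n$, and let
$$P=(1-p)\,\mathcal N(0,\mu I_d)\otimes\delta_0+p\;\delta_0\otimes\mathcal N\big(0,\tfrac L{pm}I_m\big).$$
We let $m\to\infty$, then $n\to\infty$, then $d\to\infty$. Eventually $P\in\mathcal P$.

The matrix $\Sigma_n$ is block diagonal, and its first block converges to $\mu I_d$. The samples in the second block become orthogonal, and each contributes an eigenvalue tending to $L/(pn)>\mu$. With probability tending to one there are at least $d$ of them. PCA then selects a subspace of the second block, which carries population variance $dL/m\to0$. By (5) below, the conditional mean of $\hat h_{PCA}-h(Z)$ is at most $dL/(2m)$.

On the other hand, concavity of entropy gives
$$h(X+Z)-h(Z)\ge\frac{(1-p)d}2\log(1+\mu)+\frac{pm}2\log\Big(1+\frac L{pm}\Big)\to\frac L{2(1+2\epsilon)}+\frac L2.$$
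Since $\epsilon$ is arbitrary, no universal constant smaller than one can multiply $L/\sigma^2$ in (2).

### B. An eigenvalue gap does not help

For fixed $d$ and $L$, the laws used in Appendix D have the form $(1-p)\delta_0+pQ$, where $p\to0$ and $Q$ is $K$-sub-Gaussian. Their total variance is at most $L$, and their eigenvalues are at most $pK^2$. Construct them in $\mathbb R^{D-d}$ and prepend an independent $\mathcal N(0,\mu I_d)$ block, with $\mu\le K^2$ fixed. This adds a known constant to the entropy. Hence the lower bounds of Theorem 3 persist when the principal subspace is known, $\delta_d\to\mu/2$, and $M=L+d\mu$.

## V. Conclusion

Unexplained variance $L$ costs the PCA estimator $L/\sigma^2$ in the worst case. It costs the best estimator $L/(4\sigma^2)$ when $n\ll D$, and $(1-\gamma)L/(4\sigma^2)$ when $D\ll n=e^{o(D)}$. We have not determined the limit in the window $nL\asymp D\sigma^2$. For $K<2\sigma$, we have not found a closed form for $\gamma$, or the limit for general $(\alpha,\ell)\ne(0,0)$. The remainder $\varepsilon_n$ in Theorem 2 has not been optimized.

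## Appendix A: Proof of Theorem 1

In all appendices we rescale so that $\sigma=1$ and $K=\kappa$. Let $\phi$ be the standard Gaussian density. For $X\sim Q$, write
$$J(Q)=J(X)=\mathsf I(X;X+Z)=h(X+Z)-h(Z).$$
The functional $J$ is invariant under isometric embeddings and additive over independent blocks.

*a) Three basic facts.* Conditioning on the label of a mixture gives
$$\sum_j\pi_jJ(Q_j)\le J\Big(\sum_j\pi_jQ_j\Big)\le\sum_j\pi_jJ(Q_j)+H(\pi).\tag{4}$$
The first inequality also holds for continuous mixtures. Thus a law with $N$ atoms has $J\le\log N$, and the bias $B_n:=J(P)-\mathbb EJ(P_n)$ is nonnegative. We write $H_b(p)\le p\log(e/p)$ for the binary entropy.

Next, for an orthogonal projector $\Pi$ with complement $\Pi^\perp=I-\Pi$,
$$0\le J(X)-J(\Pi X)\le\tfrac12\mathbb E\|\Pi^\perp X\|^2.\tag{5}$$
Indeed, let $Y=X+Z$ and compute entropies within the respective subspaces. The difference in (5) equals $h(\Pi^\perp Y\mid\Pi Y)-h(\Pi^\perp Z)$. Conditioning further on $X$ gives the lower bound. Dropping the conditioning and using the Gaussian maximum-entropy bound gives the upper bound.

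Finally, fix all samples except $X_i$. By (4), $J(P_n)$ lies in an interval of length $H_b(1/n)$ that does not depend on $X_i$. As in the discrete case [11], the Efron–Stein inequality yields
$$\mathbb E|J(P_n)-\mathbb EJ(P_n)|\le\frac{\log(en)}{2\sqrt n}.\tag{6}$$

*b) Error of the empirical projection.*

**Lemma 1.** Let $S\succeq0$, let $\hat\Pi$ project onto $d$ leading eigenvectors of $S$, and let $\Pi$ be any orthogonal projector of rank $d$. Then $\operatorname{tr}(\hat\Pi^\perp\Pi S\Pi)\le\operatorname{tr}(\Pi^\perp S)$.

*Proof.* In an eigenbasis of $S$, write
$$S=\begin{pmatrix}S_1&0\\0&S_2\end{pmatrix},\qquad\Pi=\begin{pmatrix}A&B\\B^T&C\end{pmatrix},$$
where $S_1\succeq sI$ and $S_2\preceq sI$ for some $s\ge0$. Since $\Pi^2=\Pi$, we have $BB^T=A-A^2$ and $B^TB=C-C^2$. Together with $\operatorname{tr}(I-A)=\operatorname{tr}C$, these give $\operatorname{tr}[(I-A)^2]=\operatorname{tr}[C^2]$.

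The diagonal blocks of $\Pi\hat\Pi^\perp\Pi$ are $BB^T$ and $C^2$. Since $C\preceq I$,
$$\begin{aligned}\operatorname{tr}(\Pi^\perp S)-\operatorname{tr}(\hat\Pi^\perp\Pi S\Pi)&=\operatorname{tr}[S_1(I-A)^2]+\operatorname{tr}[S_2(I-C-C^2)]\\&\ge s\operatorname{tr}[(I-A)^2]-s\operatorname{tr}[C^2]=0.\qquad\blacksquare\end{aligned}$$

From now on, $\Pi$ and $\hat\Pi$ project onto $d$ leading eigenvectors of $\Sigma$ and $\Sigma_n$, respectively. Since $\Sigma=\Pi\Sigma\Pi+\Pi^\perp\Sigma\Pi^\perp$, Lemma 1 gives
$$\operatorname{tr}(\hat\Pi^\perp\Sigma)\le L+\operatorname{tr}(\Pi^\perp\Sigma_n)+\sqrt d\,\|\Pi(\Sigma-\Sigma_n)\Pi\|_F.$$
A scalar $K$-sub-Gaussian variable has fourth moment at most $16K^4$. Hence
$$\mathbb E\|\Pi(\Sigma-\Sigma_n)\Pi\|_F^2\le\frac{\mathbb E\|\Pi X\|^4}n\le\frac{16K^4d^2}n,$$
and so $\mathbb E\operatorname{tr}(\hat\Pi^\perp\Sigma)\le2L+4K^2d^{3/2}/\sqrt n$.

*c) The two bounds.* Condition on the first $n$ samples. Then $\hat h_{PCA}-h(Z)$ estimates $J(\hat\Pi X)$ with risk at most $e_n(d)$. By (5), $J(\hat\Pi X)$ is within $\frac12\operatorname{tr}(\hat\Pi^\perp\Sigma)$ of $J(X)$. This proves (2).

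For (3), apply the upper bound in (5) to $P$ and the lower bound to $P_n$, both with the projector $\Pi$. This gives $0\le B_n\le L/2+e_n(d)$, so $|B_n-L/4|\le L/4+e_n(d)$. Now add (6). $\blacksquare$

## Appendix B: Proof of Proposition 1

We first extend the inequality defining $\gamma$ to approximately sub-Gaussian vectors.

**Lemma 2.** Suppose that $X\in\mathbb R^m$, not necessarily centered, satisfies $\mathbb Ee^{\langle u,X\rangle}\le Be^{K^2\|u\|^2/2}$ for all $u$. Then
$$J(X)\ge\frac\gamma2\,\mathbb E\|X\|^2-\log B.$$

*Proof.* Taking $u=0$ shows that $B\ge1$. With $t=K\|u\|$, we claim that
$$\mathbb E\cosh\langle u,X\rangle-1\le4B(e^{t^2/2}-1).$$
For $t\ge1$ this follows directly from the hypothesis. For $0<t<1$, the power series of $\cosh$ bounds the left side by $t^2\,\mathbb E\cosh\langle u/t,X\rangle\le t^2B\sqrt e$, which suffices.

Let $N=\lceil4B\rceil\le5B$. Form $\tilde X\in(\mathbb R^m)^N$ by giving $X$ a uniform random sign and placing it in a uniformly chosen block, with zeros elsewhere. For $u=(u_1,\dots,u_N)$,
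$$\mathbb Ee^{\langle u,\tilde X\rangle}-1\le\sum_j\big(e^{K^2\|u_j\|^2/2}-1\big)\le e^{K^2\|u\|^2/2}-1.$$
So $\tilde X$ is centered and $K$-sub-Gaussian. By the definition of $\gamma$ and (4),
$$\frac\gamma2\mathbb E\|X\|^2\le J(\tilde X)\le J(X)+\log(10B).$$
Apply this to $k$ independent copies of $X$, with constant $B^k$. Divide by $k$ and let $k\to\infty$. $\blacksquare$

*a) Upper bounds.* The input $\mathcal N(0,K^2)$ gives $\gamma\le K^{-2}\log(1+K^2)$. Lemma 2, applied to a constant $x\ne0$ with $B=e^{x^2/(2K^2)}$, gives $\gamma\le K^{-2}$.

*b) The general lower bound.* Let $X$ be centered and $K$-sub-Gaussian, and let $W$ be jointly distributed with it. Apply the Donsker–Varadhan inequality to $P_{X|W}$ with the test function $\langle\mathbb E[X|W],\cdot\rangle/K^2$. This gives the standard bound
$$\mathbb E\|\mathbb E[X|W]\|^2\le2K^2\,\mathsf I(X;W).\tag{7}$$
Put $Y_t=\sqrt tX+Z$ and $j(t)=\mathsf I(X;Y_t)$. The I-MMSE identity [12] states that $j'(t)=\frac12\mathbb E\|X-\mathbb E[X|Y_t]\|^2$. By (7), $j'(t)\ge\frac12\mathbb E\|X\|^2-K^2j(t)$. Integrating from $j(0)=0$ gives
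$$j(1)\ge\frac{1-e^{-K^2}}{2K^2}\,\mathbb E\|X\|^2.$$

*c) The case $K\ge2$.* Let $X\sim P$ be centered and $K$-sub-Gaussian, and let $g$ be the density of $Y=X+Z$. Define
$$s(y)=\int\sqrt{\phi(y-w)}\,P(dw),\qquad z(x)=\int\sqrt{\phi(y-x)}\,s(y)\,dy=\int e^{-\|x-w\|^2/8}P(dw).$$
The two variables
$$\frac{s(Y)}{\sqrt{\phi(Z)}\,z(X)}\qquad\text{and}\qquad\frac{g(Y)}{\sqrt{\phi(Z)}\,s(Y)}$$
have mean one, so their logarithms have nonpositive means. Adding these means gives $J(X)\ge-\mathbb E\log z(X)$. This is the Bhattacharyya bound of [7], with its proof.

Given $X=x$, draw $W$ from $e^{-\|x-w\|^2/8}P(dw)/z(x)$. Then
$$-\mathbb E\log z(X)=\mathbb E\,\mathsf D_{\mathrm{KL}}(P_{W|X}\|P)+\tfrac18\mathbb E\|X-W\|^2\ge\mathsf I(X;W)+\frac{\mathbb E\|X-W\|^2}{2K^2}.$$
By (7), $\mathbb E\|X-W\|^2\ge\mathbb E\|X-\mathbb E[X|W]\|^2\ge\mathbb E\|X\|^2-2K^2\mathsf I(X;W)$. Thus $J(X)\ge\mathbb E\|X\|^2/(2K^2)$, and $\gamma=K^{-2}$.

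*d) The case $K<2$.* Choose $\eta\in(0,1)$ with $2-\eta>K$. Let $X$ be uniform on $\{\pm b\}$, and put $c=b/K$. For $u=v/K\ge0$,
$$e^{-K^2u^2/2}\,\mathbb Ee^{uX}=\tfrac12e^{c^2/2}\big(e^{-(v-c)^2/2}+e^{-(v+c)^2/2}\big).$$
The sum in parentheses is at most $1+e^{-(2-\eta)^2c^2/2}$ if $v\ge(1-\eta)c$. Otherwise it is at most $2e^{-\eta^2c^2/2}$, which is below one for large $b$. Negative $u$ are covered by symmetry.

Also, $J(X)=\log2-H(X|Y)\le\log2-\mathbb P(Z>b)$, because $H_b(p)\ge\min\{p,1-p\}$. For large $b$, Lemma 2 therefore gives
$$\frac{\gamma b^2}2\le\frac{b^2}{2K^2}+e^{-(2-\eta)^2b^2/(2K^2)}-\mathbb P(Z>b)<\frac{b^2}{2K^2}.$$
The last step uses $\mathbb P(Z>b)=e^{-(1+o(1))b^2/2}$. $\blacksquare$

## Appendix C: Proof of Theorem 2

Constants $C$ depend only on $K$. Set
$$T=\tfrac14\log n,\qquad\mathcal H=\{\|X\|^2>T\},\qquad\mathcal E=\mathbb E[\|X\|^2;\mathcal H],\qquad w(x)=\big[\tfrac\gamma2\|x\|^2-\log n\big]_+.$$
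Take $c_0$ small enough that $\varepsilon_n\le1$, $T\ge e$, and
$$\delta:=K^2(2d+4\log T)/T\le16K^2\varepsilon_n^2\le\tfrac12.$$
Since $\gamma\le1$, the variable $w(X)$ vanishes outside $\mathcal H$.

*a) Energy carried by large samples.* Let $V\in\mathbb R^m$ be centered and $K$-sub-Gaussian. Integrating Definition 1 over a Gaussian $u$, as in [13], gives
$$\mathbb Ee^{t\|V\|^2/(2K^2)}\le(1-t)^{-m/2},\qquad0<t<1.\tag{8}$$
Let $A$ be an event of probability $q>0$. By Jensen's inequality and $-\log(1-t)\le t/(1-t)$,
$$K^{-2}\,\mathbb E[\|V\|^2\mid A]\le\frac{2\log(1/q)}t+\frac m{1-t}.$$
Optimizing over $t$ yields
$$\mathbb E[\|V\|^2\mid A]\le K^2\big(\sqrt m+\sqrt{2\log(1/q)}\big)^2.\tag{9}$$

Apply (9) to $V=\Pi X$ and $A=\mathcal H$. Using $q\le\mathcal E/T$ and $q\log(1/q)\le q\log T+1/T$, we get
$$\mathcal E\le L+K^2\big(2dq+4q\log(1/q)\big)\le L+\delta(\mathcal E+1).$$
Consequently, for every event $A\subseteq\mathcal H$ of probability $q$,
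$$\mathcal E\le L+2\delta(1+L),\qquad q\log(e/q)\le C(1+L)\varepsilon_n^2.\tag{10}$$

*b) Lower bound on the plug-in bias.* Let $A=\{w(X)>0\}$ have probability $q$, and let $P_A$ be the conditional law of $X$. This law satisfies the hypothesis of Lemma 2 with $B=1/q$. Thus (4) gives
$$J(P)\ge\frac\gamma2\mathbb E[\|X\|^2;A]-q\log(1/q)+(1-q)J(P_{A^c}).$$
Terms conditioned on a null event are omitted.

Split $P_n$ in the same way. Its part on $A$ has at most $n$ atoms. Given which samples lie in $A$, the others are i.i.d. from $P_{A^c}$, so their empirical law has expected $J$ at most $J(P_{A^c})$. By (4) and concavity of $H_b$,
$$\mathbb EJ(P_n)\le q\log n+(1-q)J(P_{A^c})+H_b(q).$$
Subtracting and using (10),
$$B_n-\mathbb Ew(X)\ge-C(1+L)\varepsilon_n^2.\tag{11}$$

*c) Upper bound on the plug-in bias.* We claim that
$$B_n\le\mathbb E\Big[\frac D2\log\Big(1+\frac{\|X\|^2}D\Big)-\log n\Big]_++\frac{C(1+\mathcal E)}{\sqrt{\log n}}.\tag{12}$$
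Let $g$ and $g_n$ be the densities of $P*\mathcal N_1$ and $P_n*\mathcal N_1$, and let $Y=X_1+Z$. We start with the usual soft-covering estimate (see [14]). By exchangeability and Jensen's inequality over $X_2,\dots,X_n$,
$$B_n=\mathbb E\log\frac{g_n(Y)}{g(Y)}\le\mathbb E\log\Big(1+\frac{\phi(Z)}{ng(Y)}\Big).$$

Let $\bar g$ be the density of $\sum_{k\ge1}\frac1{k(k+1)}\mathcal N(0,(1+k/D)I_D)$, and put
$$F=\frac{\phi(Z)\log n}{n\,\bar g(Y)},\qquad G=\frac{\bar g(Y)}{g(Y)\log n}.$$
Since $1+FG\le(1+F)(1+G)$ and $\mathbb EG=1/\log n$,
$$B_n\le\mathbb E\log(1+F)+1/\log n.$$

Condition on $X_1=x$, and set $k=\lfloor\|x\|^2\rfloor+1$ and $s=k/D$. Keeping only the $k$th component of $\bar g$, and using $\|x\|^2\le sD$, we get
$$\log F\le\frac D2\log(1+s)-\log n+\log\big(k(k+1)\log n\big)+\xi,$$
where
$$\xi=\frac{2\langle x,Z\rangle+s(D-\|Z\|^2)}{2(1+s)}.$$
We have $\mathbb E\xi^2=(4\|x\|^2+2s^2D)/(4(1+s)^2)\le k$. Also $\xi\le\langle x,Z\rangle/(1+s)+k/2$, so $\mathbb Ee^\xi\le e^k$.

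If $\|x\|^2\le T$, then
$$\mathbb E[\log(1+F)\mid x]\le\mathbb E[F\mid x]\le k(k+1)e^{3k/2}\,\frac{\log n}n\le C(\log n)^3n^{-5/8}.$$
If $\|x\|^2>T$, we use $\log(1+F)\le\log2+[\log F]_+$, together with $\log n\le4\|x\|^2$ and $\mathbb E|\xi|\le\sqrt k$. This gives
$$\mathbb E[\log(1+F)\mid x]\le\Big[\frac D2\log\Big(1+\frac{\|x\|^2}D\Big)-\log n\Big]_++C\|x\|.$$
Since $\mathbb E[\|X\|;\mathcal H]\le\mathcal E/\sqrt T$, claim (12) follows.

*d) Maximizing the remaining bias.* Put $\alpha_n=2\log n/D$, $\Psi_n=\Psi(\alpha_n,L/D)$, and
$$f(\rho)=\log(1+\rho)-\max\{\alpha_n,\gamma\rho\}.$$
The function $f$ is concave, its slopes are at most one, and
$$[\log(1+\rho)-\alpha_n]_+-[\gamma\rho-\alpha_n]_+\le[f(\rho)]_+.$$
Now let $A=\{f(\|X\|^2/D)>0\}$, with probability $q$, and let $r=\mathbb E[\|X\|^2\mid A]$. On $A$ we have $\|X\|^2>2\log n$, so $A\subseteq\mathcal H$. By (12), (10) and Jensen's inequality,
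$$B_n-\mathbb Ew(X)\le\frac{qD}2f(r/D)+C(1+L)\varepsilon_n.$$

If $q=0$, the first term is absent. Otherwise put $r_0=\min\{r,K^2D,L/q\}$. Then $r_0/D\le K^2$ and $qD\le L/\max\{r_0/D,L/D\}$, so
$$qDf(r/D)\le L\Psi_n+q(r-r_0).$$
By (9), $[r-K^2D]_+\le2K\sqrt{2r\log(1/q)}$. Since $qr\le\mathcal E$, (10) gives
$$q(r-r_0)\le[\mathcal E-L]_++2K\sqrt{2\mathcal E\,q\log(1/q)}\le C(1+L)\varepsilon_n.$$
Hence $B_n-\mathbb Ew(X)\le\frac L2\Psi_n+C(1+L)\varepsilon_n$. Together with (11), this shows that
$$\big|h(X+Z)-\mathbb E\hat h_\star\big|=\Big|B_n-\mathbb Ew(X)-\frac L4\Psi_n\Big|\le\frac L4\Psi_n+C(1+L)\varepsilon_n.$$

*e) Fluctuations.* By (6), the plug-in term has mean absolute deviation at most $C\varepsilon_n$. For the correction term, let $\tau=4K^2D$. By (8) with $t=1/2$,
$$\mathbb E[\|X\|^4;\|X\|^2>\tau]\le Ce^{-\tau/(8K^2)}\,\mathbb Ee^{\|X\|^2/(4K^2)}\le Ce^{-D/2}2^{D/2}\le C.$$
Therefore $\mathbb Ew(X)^2\le\tau\mathcal E+C\le C(1+L)D$. The sample mean of $w$ thus has standard deviation at most $C\sqrt{(1+L)D/n}$. Adding the bias and the two fluctuation terms proves the theorem. $\blacksquare$

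## Appendix D: Proof of Theorem 3

*a) Upper bounds.* The upper bound in part 1 follows from (3), since $d=o(\log n)$ implies $e_n(d)\to0$.

In parts 2 and 3, both remainders in Theorem 2 are $o(L)$. It remains to check that $\limsup\Psi_n\le\Psi(\alpha,\ell)$. At $(\alpha,\ell)=(0,0)$, this follows from monotonicity. If $\alpha=\infty$, then eventually $\Psi_n=0$. In the other cases, only $\rho\ge\alpha_n$ contribute to the supremum. For these $\rho$ the denominators are bounded away from zero, and numerators and denominators converge uniformly.

*b) Reduction to testing.* Call two sequences of random laws *indistinguishable* if the marginal distributions of $n$ conditionally i.i.d. samples are at total variation distance $o(1)$.

Suppose $P^{(0)}$ and $P^{(1)}$ are indistinguishable. Suppose also that, with probability $1-o(1)$, they lie in $\mathcal P$ and satisfy $J(P^{(0)})\le a_0<a_1\le J(P^{(1)})$, where $a_0,a_1$ are deterministic. Then
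$$\mathcal R^\star\ge(1-o(1))\,\frac{a_1-a_0}2.\tag{13}$$
To see this, clip any estimator of $J$ to $[a_0,a_1]$ and write the result as $a_0+(a_1-a_0)\psi$, with $\psi\in[0,1]$. On the stated events, the two losses are at least $(a_1-a_0)\psi$ and $(a_1-a_0)(1-\psi)$. The two means of $\psi$ differ by $o(1)$. Adding the two risks gives (13).

For part 1, fix $0<\rho\le K^2$ and put $p=L/(\rho D)$. The laws $\delta_0$ and $(1-p)\delta_0+p\,\mathcal N(0,\rho I_D)$ lie in $\mathcal P$. They are indistinguishable because $np\to0$. By (4), their values of $J$ differ by at least $\frac L2\log(1+\rho)/\rho$. Applying (13) and letting $\rho\downarrow0$ proves part 1.

For the other parts we use the following form of (13).

**Lemma 3.** Fix $\rho>0$ and $\beta\ge0$. Let $Q_0,Q_1$ be indistinguishable random laws on $\mathbb R^D$. Suppose that, with probability $1-o(1)$, both are centered and $K$-sub-Gaussian, both have second moment at most $\rho D$, and
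$$J(Q_0)\le\tfrac D2(\beta+o(1)),\qquad J(Q_1)\ge\tfrac D2(\log(1+\rho)-o(1)).$$
Then
$$\liminf\frac{4\mathcal R^\star}L\ge\frac{[\log(1+\rho)-\beta]_+}{\max\{\rho,\ell\}}.$$

*Proof.* Let $p=\min\{1,L/(\rho D)\}$ and $P^{(i)}=(1-p)\delta_0+pQ_i$. Mixtures of centered $K$-sub-Gaussian laws are $K$-sub-Gaussian, so $P^{(i)}\in\mathcal P$ on the stated event. Samples from $P^{(i)}$ are obtained by randomly setting samples from $Q_i$ to zero, so indistinguishability is preserved.

By (4), $0\le J(P^{(i)})-pJ(Q_i)\le p\log(e/p)$. The right side is $o(pD)$ because $\liminf L>0$. Now apply (13), noting that $pD=L/\max\{\rho,L/D\}$. $\blacksquare$

The large value of $J$ will come from rotation invariance.

**Lemma 4.** If $X\in\mathbb R^D$ is rotation invariant and $\|X\|^2/D\to\rho>0$ in probability, then $J(X)\ge\frac D2(\log(1+\rho)-o(1))$.

*Proof.* Let $s(r)$ be the value of $J$ at the uniform law on the sphere of radius $r$. It is nondecreasing by data processing, and $s(r)\le r^2/2$.

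Take $0<\rho'<\rho''<\rho$ and $G\sim\mathcal N(0,\rho'I_D)$. The direction of $G$ is independent of $\|G\|$, and revealing it leaves a scalar Gaussian channel. Hence $\mathsf I(\|G\|;G+Z)\le\frac12\log(1+\rho'D)$. By the chain rule and the chi-square tail bound,
$$\tfrac D2\log(1+\rho')\le\tfrac12\log(1+\rho'D)+\mathbb Es(\|G\|)\le s(\sqrt{\rho''D})+o(D).$$
By (4), $J(X)\ge\mathbb Es(\|X\|)\ge(1-o(1))\,s(\sqrt{\rho''D})$. Let $\rho'\uparrow\rho$. $\blacksquare$

*c) Part 2: hiding an extremal input by rotations.* Fix $\epsilon>0$. Choose a centered $K$-sub-Gaussian $V\in\mathbb R^m$ with $v=\mathbb E\|V\|^2>0$ and $J(V)\le(\gamma+\epsilon)v/2$. Fix $0<\rho<v/m$. Let $Q$ be the law of $\lfloor\rho D/v\rfloor$ independent copies of $V$, padded with zeros to dimension $D$.

Let $Q_1$ be the average of all rotations of $Q$ under Haar measure. Let $Q_0$ be the uniform mixture of $n^3$ independent Haar rotations of $Q$. Both are centered and $K$-sub-Gaussian, with second moment at most $\rho D$.

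With probability at least $1-1/n$, the $n$ samples from $Q_0$ use distinct rotations. Conditionally on this event, their marginal law is $Q_1^{\otimes n}$. So $Q_0$ and $Q_1$ are indistinguishable.

Lemma 4 applies to $Q_1$ by the law of large numbers. By (4),
$$J(Q_0)\le(\gamma+\epsilon)\rho D/2+3\log n,$$
and $\log n=o(D)$. Lemma 3 gives $\liminf4\mathcal R^\star/L\ge\log(1+\rho)/\rho-\gamma-\epsilon$. Letting $\rho\downarrow0$ and then $\epsilon\downarrow0$ proves part 2.

*d) Sub-Gaussian random codebooks.* Fix $0<\rho<K^2$. Let $\mathsf S$ be the uniform law on the sphere of radius $R=\sqrt{\rho D}$.

**Lemma 5.** Let $\beta>\rho/K^2$ and $N\ge e^{\beta D/2-o(D)}$, and let $c_1,\dots,c_N$ be i.i.d. from $\mathsf S$. With probability $1-o(1)$, the law $\frac1{2N}\sum_i(\delta_{c_i}+\delta_{-c_i})$ is $K$-sub-Gaussian.

*Proof.* Choose $K_1=(1-\eta)K$, with $\eta\in(0,1)$, so that $\theta:=\rho/K_1^2<\min\{1,\beta\}$. For $j\ge1$, put $a_j=(K_1/R)^{2j}(2j-1)!!$. Since $(2j-1)!!\ge2^{j-1}(j-1)!$,
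$$a_j\ge(K_1/R)^2e^{-R^2/(2K_1^2)}=\frac{e^{-\theta D/2}}{\theta D}.$$
Since $(2j-1)!!\ge(j/e)^j$, we also have $a_j\ge1$ for $j\ge eD$.

For a unit vector $u$, the variables $(\langle u,c_i\rangle/R)^{2j}$ lie in $[0,1]$ and have mean
$$\frac{(2j-1)!!}{D(D+2)\cdots(D+2j-2)}\le\theta^ja_j\le\theta a_j.$$
By the Chernoff bound, their average exceeds $a_j$ with probability at most $\exp(-c_\theta Na_j)$, where $c_\theta=\log(1/\theta)-1+\theta>0$. This is doubly exponentially small in $D$.

Take a union bound over $j<eD$ and over an $\eta$-net of the unit sphere of size at most $(3/\eta)^D$. With probability $1-o(1)$, for every $j\ge1$ and every $u$ in the net,
$$\Big(\frac1N\sum_i\langle u,c_i\rangle^{2j}\Big)^{1/(2j)}\le K_1\big((2j-1)!!\big)^{1/(2j)}.$$
The left side is a seminorm in $u$. The bound therefore extends to all unit vectors, with $K_1/(1-\eta)=K$ in place of $K_1$. So in every direction the even moments are at most those of $\mathcal N(0,K^2)$, and the odd moments vanish. Summing the exponential series proves the lemma. $\blacksquare$

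*e) Part 3: hiding a codebook by moment matching.* There is nothing to prove if $\alpha=\infty$. Otherwise fix $\beta>\max\{\alpha,\rho/K^2\}$ and an integer $k\ge1$ with $(k+1)(\beta-\alpha)>\alpha$. Put $a=e^{-\beta D/2}$, so that
$$na\to0,\qquad n(na)^{k+1}\to0.\tag{14}$$

Repeated samples could distinguish a codebook from $\mathsf S$. We mask the repetitions by adding components of vanishing mass. For $0\le j\le k$, define the Lagrange coefficients
$$b_j=\prod_{0\le i\le k,\ i\ne j}\frac{1/D-i}{j-i}.$$
Every polynomial $f$ of degree at most $k$ satisfies $f(a/D)=\sum_jb_jf(ja)$. Moreover, $b_0\to1$ and $|b_j|=\Theta(1/D)$ for $j\ge1$. With $b=\sum_j[b_j]_+$, the probability measures
$$\nu_0=\frac1b\Big(\delta_{a/D}+\sum_j[-b_j]_+\delta_{ja}\Big),\qquad\nu_1=\frac1b\sum_j[b_j]_+\delta_{ja}$$
on $[0,ka]$ have the same moments of orders $0,\dots,k$. Also $\nu_0\{0\}=0$ and $\nu_1\{0\}\to1$.

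Given $\nu\in\{\nu_0,\nu_1\}$, we build a random measure. Independently for each atom $t>0$ of $\nu$, draw $N_t\sim\operatorname{Poi}(\nu\{t\}/t)$ and i.i.d. points $c_{t,1},\dots,c_{t,N_t}$ from $\mathsf S$. Set
$$\mu=\nu\{0\}\,\mathsf S+\sum_{t>0}\frac t2\sum_{i\le N_t}(\delta_{c_{t,i}}+\delta_{-c_{t,i}}),\qquad Q=\frac\mu{\mu(\mathbb R^D)}.$$
Put $Q=\delta_0$ if $\mu=0$. Let $Q_0$ and $Q_1$ be the random laws obtained from $\nu_0$ and $\nu_1$.

There are at most $k+1$ positive atoms $t$, and each has $\mathbb EN_t=e^{\beta D/2+o(D)}$. So the following hold with probability $1-o(1)$.

- Each $N_t$ equals $(1+o(1))\mathbb EN_t$, and hence $\mu(\mathbb R^D)=1+o(1)$.
- Both laws are centered and $K$-sub-Gaussian, with second moment $\rho D$. This follows from Lemma 5 and the moment formula for $\mathsf S$ in its proof.
- The law $Q_0$ has at most $2\sum_tN_t$ atoms, so $J(Q_0)\le\beta D/2+o(D)$.
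- The law $Q_1$ gives weight $1-o(1)$ to $\mathsf S$, so $J(Q_1)\ge\frac D2(\log(1+\rho)-o(1))$ by (4) and Lemma 4.

It remains to prove indistinguishability. Given $\mu$, observe a Poisson process of intensity $2n\mu$. With probability $1-o(1)$ it has at least $n$ points. Given this event and $\mu$, the first $n$ points in a uniformly random ordering are i.i.d. from $Q$. So it suffices to compare the marginal laws of the two processes.

By the Poisson marking theorem, each process is a union of independent clusters. A cluster of size $r$ consists of $r$ independently signed copies of one point drawn from $\mathsf S$. The numbers of clusters of sizes $r=1,2,\dots$ are independent Poisson variables with means
$$m_r(\nu)=\frac{2n}{r!}\int(2nt)^{r-1}e^{-2nt}\,\nu(dt).$$
Here $0^0=1$, which accounts for the component $\nu\{0\}\mathsf S$. The law of the process depends on $\nu$ only through these means. The total variation distance is therefore at most $\sum_r|m_r(\nu_0)-m_r(\nu_1)|$.

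Expand the exponential in $m_r$. All powers of $t$ up to $k$ cancel, so by (14),
$$\sum_{r\ge1}|m_r(\nu_0)-m_r(\nu_1)|\le2n\sum_{j>k}(2nka)^j\sum_{\substack{r\ge1,\ s\ge0\\r-1+s=j}}\frac1{r!\,s!}\le2n\sum_{j>k}\frac{(4kna)^j}{j!}\to0.$$

Lemma 3 now applies. Let $\beta\downarrow\max\{\alpha,\rho/K^2\}$ and take the supremum over $\rho$:
$$\liminf\frac{4\mathcal R^\star}L\ge\sup_{0<\rho<K^2}\frac{[\log(1+\rho)-\max\{\alpha,\rho/K^2\}]_+}{\max\{\rho,\ell\}}.$$
For $K\ge2$, Proposition 1 gives $\gamma=K^{-2}$. By continuity at $\rho=K^2$, the right side equals $\Psi(\alpha,\ell)$. This proves part 3. $\blacksquare$
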